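# The Limits of Hierarchical Selection of Correlated Random Effects in Generalized Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized linear mixed models (GLMMs), a random slope is commonly allowed only for a covariate that also has a fixed effect. We determine how weak the random effects can be under this hierarchy before selection fails. We consider Gaussian, Poisson and Bernoulli responses, $n$ clusters of bounded size, and $p$ independent Gaussian covariates. The fixed effects are rare and weak, the $s$ random slopes are strongly correlated, the total signal tends to zero, and all dimensions are polynomially related. Up to subpolynomial factors, the smallest variance that any method can select is $(ns)^{-1/2}$, whether or not it uses the hierarchy. For low-degree polynomials in the covariates, a standard model of efficient computation, the limit under squared error loss is $n^{-1/2}\min(1,p_{\rm eff}^{1/2}/s)$. Here $p_{\rm eff}$ is an explicit effective number of candidates, which falls from $p$ to the number of fixed effects as these strengthen. Given the sparsity and signal levels, a polynomial-time procedure attains this limit. The hierarchy can therefore give a polynomial gain even when the fixed effects are individually hidden in the noise.

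**Keywords:** fixed effects, generalized linear mixed models, higher criticism, low-degree polynomials, random effects, variable selection

## 1 Introduction

Joint selection of fixed and random effects involves so many candidate models that computation is a central concern. Bondell et al. (2010), Ibrahim et al. (2011) and Fan and Li (2012) developed penalized methods for the problem, and Chen et al. (2026) give a recent moment-based approach. Hui et al. (2017) added a structural requirement. Their CREPE penalty admits a covariate either as a fixed effect only or as a *composite* (fixed and random) effect. Their consistency theorem assumes a fixed number of candidate random effects and signals bounded away from zero. They remark that the signals could be allowed to decay, and that letting the number of random effects grow requires growing clusters.

We ask how far a theorem of this kind can be extended, and how much the hierarchy contributes. The second question is delicate because an arbitrarily small fixed effect satisfies the hierarchy while revealing nothing. We therefore place the fixed effects on the rare and weak scale of Ingster (1997) and Donoho and Jin (2004), where their $z$-scores have mean $\sqrt{2r\log p}$ in absolute value. For independent Gaussian covariates, a small total signal and strongly correlated random slopes, we obtain the exact exponents for every $r\ge0$, with bounded clusters. The statistical limit does not depend on $r$. The limit for low-degree polynomials does, and our main result is the lower bound that identifies it.

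Earlier work treats the two ends of this range in linear models. With zero-mean coefficients, Ramesh et al. (2019) find the order of the sample size needed to select independent random slopes. For mixtures of sparse regressions, Fan et al. (2018) and Arpino and Venkataramanan (2023) find a computational barrier like that of sparse principal components (Berthet and Rigollet (2013)). The paper of Arpino and Venkataramanan is the closest to ours. It proves low-degree hardness of detection when the mean coefficient is zero, and shows that thresholding succeeds away from this symmetric case. Our results describe the whole transition in the size of the mean coefficient. They also allow fixed-only covariates, bound the selection error directly, and cover non-Gaussian responses.

Several ingredients are borrowed. Saad and Nosratinia (2018) showed that side information lowers the threshold of belief propagation for a hidden community through the second moment of its likelihood ratio, and a truncated second moment plays that role here. Our screening level is the ideal threshold of Donoho and Jin (2009). Jin et al. (2017) studied screening followed by a spectral step. The lower bound starts from the cumulant inequality of Schramm and Wein (2022); see also Sohn and Wein (2025) and the survey of Wein (2025). That inequality requires additive Gaussian noise, which a GLMM lacks. We show that, given the responses, the covariates can be replaced by an additive Gaussian model with the same low-order moments, in a way that preserves the constant $r$ to any desired accuracy.

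## 2 Model Selection under Hierarchy

Let $y_{ij}$ be response $j=1,\dots,m$ in cluster $i=1,\dots,n$, and put $N=nm$. Each of the $p$ covariates in $x_{ij}$ is a candidate for both kinds of effect. Given the covariates and random effects, the responses are independent with natural parameter $\beta_0+\eta_{ij}$, where
$$\eta_{ij}=x_{ij}^T\theta_i,\qquad \theta_i=\beta+b_i,\qquad b_i\overset{\rm iid}{\sim}\mathcal N(0,\Sigma).$$
Let $\mu_0$ and $v$ be the mean and variance of a response when $\eta_{ij}=0$, and put $e_{ij}=y_{ij}-\mu_0$. Relative to that distribution, $y_{ij}$ has density
$$\lambda_{ij}(\eta_{ij})=\exp\{e_{ij}\eta_{ij}-B(\eta_{ij})\},\qquad B(0)=B'(0)=0,\quad B''(0)=v .$$
We treat three cases:

- Gaussian responses with unit variance, for which $B(\eta)=\eta^2/2$.
- Poisson responses, for which $B(\eta)=\mu_0(e^\eta-1-\eta)$.
- Bernoulli responses, for which $B(\eta)=\log(1-\mu_0+\mu_0e^\eta)-\mu_0\eta$.

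The target is the set of covariates with a random slope, $S=\{k:\Sigma_{kk}>0\}$. In the parameterization $\Sigma=\Gamma\Gamma^T$ used by CREPE, $\Sigma_{kk}$ is the squared norm of row $k$ of $\Gamma$.

Let $X$ be the $N\times p$ covariate matrix. Over a class $\Theta$ of parameters $\Psi=(\beta,\Sigma)$ with $|S|=s$, an estimator $f=(f_1,\dots,f_p)$ has risk
$$R(f)=\sup_{\Psi\in\Theta}\ \frac1s\sum_{k=1}^p{\rm E}\big(f_k(y,X)-\mathbb 1_{\{k\in S\}}\big)^2 .$$
Selecting nothing has risk one. Let $\mathcal F_D$ contain the estimators whose components are polynomials of degree at most $D$ in $X$, with coefficients that are arbitrary measurable functions of $y$.

## 3 Asymptotic Properties

We let $p\to\infty$ under the following conditions.

**(C1)** The entries of $X$ are independent standard normal variables, independent of the $b_i$. The cluster size $m\ge2$ is fixed, and $\beta_0$ is fixed and known.

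**(C2)** $s=p^{\alpha+o(1)}$, $q=p^{\varphi+o(1)}$ and $n=p^{\zeta+o(1)}$, where $0<\alpha\le\varphi<1$. Also $s$ is even and $q/s\to\infty$.

**(C3)** For constants $r\ge0$ and $a\in\mathbb R$ with $\zeta>\max\{\varphi,\,2(\alpha-a)\}$,
$$\beta_*=\sqrt{2r\log p/(Nv)},\qquad \tau=n^{-1/2}p^{-a}.$$

The class $\Theta$ consists of all $\Psi$ with $|S|=s$ that satisfy two further conditions, for a fixed $C_0\ge1$.

**(C4)** At most $q$ fixed effects are non-zero, and $|\beta_k|\le\beta_*$ for all $k$, with equality for $k\in S$.

**(C5)** For each $k\in S$, $\tau\le\Sigma_{kk}\le C_0\tau$ and $\sum_l\Sigma_{kl}^2\ge s\tau^2/C_0$.

Larger values of $a$ mean weaker random effects. The inequality in (C3) makes $\|\beta\|^2+{\rm tr}(\Sigma)$ tend to zero at a polynomial rate, and it permits both $p\ll n$ and $p\gg n$. Condition (C4) is the hierarchy, with $r=0$ as the baseline in which it is absent. Condition (C5) keeps the average squared correlation of each random slope with the others away from zero. It covers one-factor structures with comparable loadings, and compound symmetry with a fixed positive correlation.

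We begin with the limit when computation is unrestricted.

**Theorem 1.** *Assume (C1)–(C5).*

*(a) If $a<\alpha/2$, there is a selector $\hat S$ with $\inf_\Theta P(\hat S=S)\to1$ and $R(\mathbb 1_{\hat S})\to0$.*

*(b) If $a>\alpha/2$, then $\inf_fR(f)\to1$, where the infimum is over all estimators.*

The value of $r$ plays no part in Theorem 1. To describe its effect on computation, define $p_{\rm eff}=p^{\kappa}$ by
$$
\kappa=\kappa(r)=\begin{cases}
1-2r, & 0\le r\le(1-\varphi)/3,\\[2pt]
\varphi+\dfrac{(1-\varphi-r)^2}{4r}, & (1-\varphi)/3\le r\le1-\varphi,\\[6pt]
\varphi, & r\ge1-\varphi,
\end{cases}\tag{1}
$$
and put
$$a^*=\max(0,\ \alpha-\kappa/2).$$

**Theorem 2.** *Assume (C1)–(C5) and $a>a^*$. There is a constant $c>0$ such that, for $D\le p^c$,*
$$\inf_{f\in\mathcal F_D}R(f)\to1 .$$

**Theorem 3.** *Assume (C1)–(C5) and $a<a^*$.*

*(a) The polynomial-time selector of Section 4, which uses the quantities in (C2) and (C3), satisfies $\inf_\Theta P(\hat S=S)\to1$.*

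*(b) There is $f\in\mathcal F_D$ with $D=O(\log^{17}p)$ and $R(f)\to0$.*

Thus the low-degree risk jumps from zero to one at $\tau=n^{-1/2}\min(1,p_{\rm eff}^{1/2}/s)$, up to a factor $p^{o(1)}$. The theorems do not rest on any conjecture. They have three consequences.

First, the hierarchy leaves the exponent unchanged until $p_{\rm eff}$ falls below $s^2$. When $\varphi=\alpha<1/2$, solving $\kappa<2\alpha$ shows that it helps exactly when
$$r>\begin{cases}(1-\sqrt\alpha)^2,&0<\alpha\le1/4,\\ 1/2-\alpha,&1/4\le\alpha<1/2.\end{cases}$$
This is the boundary of Ingster (1997) and Donoho and Jin (2004) for *detecting* that any sparse means are present.

Second, the whole gain accrues while $r<1-\varphi$. In this range about $p^{1-r}\gg q$ null covariates have larger $z$-scores than a typical composite covariate. The fixed effects are useful well before they stand out individually.

Third, when $\varphi>\alpha$ a gap remains for every $r$. Fixed-only covariates act as decoys, because the hierarchy is an implication in one direction only.

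Table 1 gives an example.

*Table 1: Exponents for $s=p^{0.4}$, $q=p^{0.5}$ and $n=p^{0.9}$. The unrestricted threshold is $a=0.2$ in every column.*

| $r$ | 0 | 1/10 | 1/6 | 1/4 | $\ge1/2$ |
|---|---|---|---|---|---|
| $\kappa$ | 1 | 0.800 | 0.667 | 0.563 | 0.500 |
| $a^*$ | 0 | 0 | 0.067 | 0.119 | 0.150 |

## 4 Estimation

Let $I_2$ be a set of $n_2=\lfloor n/\log p\rfloor$ clusters, let $I_1$ contain the rest, and put $N_1=m|I_1|$. Let $L=\log^{20}p$, and let $\bar e_{ij}$ be $e_{ij}$ clipped to $[-L,L]$. Define
$$
W=\frac{\sum_{i\in I_1}\sum_je_{ij}x_{ij}}{(\sum_{i\in I_1}\sum_je_{ij}^2)^{1/2}},\qquad
M^{(u)}=\frac1{2|I_u|}\sum_{i\in I_u}\bar e_{i1}\bar e_{i2}\,(x_{i1}x_{i2}^T+x_{i2}x_{i1}^T),\quad u=1,2,
$$
with $0/0=0$. The vector $W$ holds the $z$-scores for the fixed effects. Within-cluster cross-products such as $M^{(u)}$ were used by Kong et al. (2020).

Let $t$ equal $4r$, $(1-\varphi+r)^2/(4r)$ and $r$ in the three respective ranges of (1). With $Z$ standard normal, put
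$$z_0=\sqrt{2t\log p},\qquad \varpi=P\big(|Z+\sqrt{N_1v}\,\beta_*|>z_0\big),\qquad s'=s\varpi .$$
For $a\ge0$ the procedure has three steps, in which $\ell$ is a sufficiently large fixed integer.

1. Screen on the fixed effects by setting $w_k=\mathbb 1\{|W_k|>z_0\}$ and $V={\rm diag}(w)$.
2. Form $H=VM^{(1)}V/(\tau s')$.
3. For every $k=1,\dots,p$, compute
$$T_k=\big\|H^\ell V M^{(2)}_{\cdot k}\big\|^2\big/(\tau^2s'),\tag{2}$$
where $M^{(2)}_{\cdot k}$ is column $k$. Return $\hat S=\{k:T_k>1/\log p\}$.

For $a<0$ we use $T_k=(M^{(1)}_{kk}/\tau)^2$ instead, as in the diagonal thresholding of Johnstone and Lu (2009).

When $0<r<1-\varphi$, the screen discards almost all of $S$. It only needs to keep enough of $S$ to estimate the common factors of the random slopes. Step 3 then recovers the discarded covariates through their correlation with those factors.

## 5 Discussion

In this model, the signal condition in a consistency theorem for hierarchical selection can be weakened to row norms of $\Gamma$ of order $(ns)^{-1/4}$ and no further, up to $p^{o(1)}$ factors. Two observations per cluster suffice. At this resolution the benefit of the hierarchy is entirely computational, and $p_{\rm eff}$ measures it.

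Theorem 2 concerns the mean squared error of polynomials. Bounds of this kind are standard evidence of computational hardness, but they are not proofs against every polynomial-time algorithm. We do not claim that the algorithm used to fit CREPE belongs to $\mathcal F_D$.

Both lower bounds persist in any larger model that contains ours. The upper bounds use the Gaussian design, the calibration in (C3)–(C4) and the absence of a random intercept. Adaptation to unknown signal levels, and the thresholds for weakly correlated slopes, remain open here.

## Supplementary Material

### S1 Preliminaries

Positive constants $c,C$ may change between appearances. Statements hold for large $p$, uniformly over $\Theta$. We write *w.o.p.* for "with probability at least $1-e^{-cL}$", a property preserved by polynomially many intersections.

By (C3),
$$q\beta_*^2+s\tau\le p^{-c}.\tag{3}$$
Gaussian tail bounds give $\|\theta_i\|\le p^{-c}$ and $|\eta_{ij}|\le1$ w.o.p. Hence $|e_{ij}|\le L$ w.o.p.

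Put $\bar B(u)={\rm E}B''(\sqrt uZ)$. Then $\bar B(0)=v$ and $\bar B'(u)=\frac12{\rm E}B''''(\sqrt uZ)$, so $|\bar B(u)|+|\bar B'(u)|\le Ce^{u/2}$ in all three families. Write $\bar B_i=\bar B(\|\theta_i\|^2)$. Stein's identity gives
$${\rm E}(e_{ij}x_{ij}\mid\theta_i)=\bar B_i\theta_i.\tag{4}$$
For $d=1,2$ we have
$${\rm E}(\bar B_i^d-v^d)^2\le p^{-c},\qquad |{\rm E}(\bar B_i^db_{ik})|\le C(\tau\,\beta^T\Sigma\beta)^{1/2}\le Cs\tau\beta_*.\tag{5}$$
The first bound follows from (3). For the second, average over $\pm b_i$, note that $\|\beta+b_i\|^2-\|\beta-b_i\|^2=4\beta^Tb_i$, and apply the mean value theorem and Hölder's inequality.

**Lemma 1.** *On an extended probability space there are independent standard normal variables $Z_1,\dots,Z_p$ with $\max_k|W_k-Z_k-\sqrt{N_1v}\,\beta_k|\le p^{-c}$ w.o.p.*

*Proof.* Condition on $y$ and the $\theta_i$, and put $\rho=\|\theta_i\|$. The component of $x_{ij}$ orthogonal to $\theta_i$ is standard normal. The component along $\theta_i$ is independent of it, with density proportional to $e^{-u^2/2}\lambda_{ij}(\rho u)$.

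Suppose $\rho\le p^{-c}$ and $|e_{ij}|\le L$. Replace the concave function $\log\lambda_{ij}(\rho u)$ by its tangent lines outside $|u|\le1/\rho$. The new function has slope at most $2L\rho$ in absolute value. The new law therefore lies between $\mathcal N(-2L\rho,1)$ and $\mathcal N(2L\rho,1)$ in likelihood ratio order, and quantile coupling puts it within $2L\rho$ of a standard normal variable. The replacement only increases the unnormalized density. So the total variation distance between the two laws is at most the new mass of $\{|u|>1/\rho\}$, which is at most $\exp(-p^c)$.

Use this coupling independently for each $(i,j)$, and an arbitrary coupling when the supposition fails. We obtain independent $\mathcal N(0,I_p)$ vectors $\tilde x_{ij}$, independent of $y$, with $\|x_{ij}-\tilde x_{ij}\|\le p^{-c}$ w.o.p. Define $Z_k$ as $W_k$ with $\tilde x$ in place of $x$, taking fresh normal variables if the denominator vanishes.

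The variables $\sum_je_{ij}(x_{ijk}-\tilde x_{ijk})$ are independent over $i$, have bounded second moments, and are at most $p^{-c}$ in absolute value w.o.p. By (4) and (5), their mean is $mv\beta_k+O(p^{-c}\beta_*)$. After truncation, Hoeffding's inequality shows that their sum over $I_1$ is $N_1v\beta_k+O(p^{-c}\sqrt n)$ w.o.p. In the same way, $\sum_{i\in I_1}\sum_je_{ij}^2=N_1v\{1+O(p^{-c})\}$ w.o.p. ∎

Let $\Omega={\rm E}(\bar B_i^2b_ib_i^T)$. This matrix is positive semidefinite and supported on $S\times S$. By (5), $\Omega_{kl}=v^2\Sigma_{kl}+o(\tau)$, so for $k\in S$,
$$c\tau\le\Omega_{kk}\le C\tau,\qquad \|\Omega_{\cdot k}\|^2\ge c\tau^2s,\qquad \Omega_{\cdot k}\Omega_{\cdot k}^T\preceq\Omega_{kk}\Omega.\tag{6}$$
The last relation is the Cauchy–Schwarz inequality. By (4) and (5), and because clipping changes expectations by $O(e^{-cL})$,
$$\max_{k,l}|{\rm E}M^{(u)}_{kl}-\Omega_{kl}|\le C\log p/n.\tag{7}$$

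For fixed unit vectors $\omega,\omega'$, the summands of $\omega^TM^{(u)}\omega'$ have subexponential norm at most $CL^2$. Bernstein's inequality gives
$$P\big\{|\omega^T(M^{(u)}-{\rm E}M^{(u)})\omega'|>CL^2\sqrt{z/n_2}\big\}\le2e^{-z},\qquad 0<z\le n_2.\tag{8}$$
Take $z=|J|L$ and a union bound over sets $J$ and $1/4$-nets of their unit spheres. Together with (7), this shows that w.o.p., in operator norm,
$$\|(M^{(1)}-\Omega)_{JJ}\|\le L^3\sqrt{|J|/n}\quad\text{for all }J\text{ with }|J|\le n_2/L.\tag{9}$$

**Lemma 2.** *Let $s',p'$ be positive numbers with $s'\le\min(s,p')$ and $\sqrt{p'/n}\le p^{-c}\tau s'$. Let $w\in[0,1]^p$ depend only on the clusters in $I_1$, and let $A$ be its support. Suppose that w.o.p.*
$$|A|\le p',\qquad |A\cap S|\le2s',\qquad \min_{k\in S}\|V\Omega_{\cdot k}\|^2\ge c\tau^2s'.$$
*Then, for a large fixed $\ell$, the statistics (2) satisfy w.o.p. $c\le T_k\le C$ for $k\in S$ and $T_k\le p^{-c}$ for $k\notin S$.*

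*Proof.* By (3), $p'\le np^{-c}$, so (9) applies to $A$. The matrix $H_0=V\Omega V/(\tau s')$ is positive semidefinite, with ${\rm tr}(H_0)\le C$ and $\|H-H_0\|\le p^{-c}$. For large fixed $\ell$, Weyl's inequality gives
$$\|H^\ell\|_F^2\le4^\ell\{{\rm tr}(H_0)^{2\ell}+p\|H-H_0\|^{2\ell}\}\le C.$$

Condition on $I_1$ and apply (8), with $z=L$, to each row of $H^\ell V$. With (7), this gives w.o.p.
$$\|H^\ell V(M^{(2)}-\Omega)_{\cdot k}\|\le CL^3n^{-1/2}+C\sqrt{p'}\,\frac{\log p}n\le p^{-c}\tau\sqrt{s'}.$$
This settles $k\notin S$, where $\Omega_{\cdot k}=0$.

For $k\in S$, put $\omega=V\Omega_{\cdot k}$, so that $\|\omega\|^2\asymp\tau^2s'$. By (6),
$$\omega^TH_0\omega\ge\|\omega\|^4/(\Omega_{kk}\tau s')\ge c\|\omega\|^2.$$
The same holds for $H$ with a smaller constant. Jensen's inequality for the spectral measure gives $\|H^\ell\omega\|\ge c\|\omega\|$. Since also $\|H^\ell\omega\|\le C\|\omega\|$, the claim follows. ∎

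**A prior on $\Theta$.** Both lower bounds use the following construction. Put $g=\lfloor q/s\rfloor$ and $h=\lfloor p/q\rfloor$. Divide $sgh$ of the covariates into $s$ *blocks*, each consisting of $g$ *cells* of $h$ covariates. Independently and uniformly, choose one covariate in each cell and one cell in each block.

Let $F$ be the set of chosen covariates, and let $S\subset F$ contain those in chosen cells. For $k$ in block $l$, set
$$\beta_k=\beta_*\mathbb 1_{\{k\in F\}},\qquad\gamma_k=(-1)^l\sqrt\tau\,\mathbb 1_{\{k\in S\}},$$
and set the remaining coordinates to zero. Take $\Sigma=\gamma\gamma^T$, so that $b_i=\xi_i\gamma$ with $\xi_i$ standard normal. Then $\Psi\in\Theta$.

Since $s$ is even, $\beta^T\gamma=0$. Thus $\rho_i^2:=\|\theta_i\|^2=sg\beta_*^2+s\tau\xi_i^2$ does not depend on the choices, and **$(y,\xi)$ is independent of $\Psi$**.

### S2 Proof of Theorem 1

(a) Choose a set $A$ of size $s$ to minimize $\max\{\|M^{(1)}_{JJ}\|:J\cap A=\emptyset,\ |J|\le s\}$. Since $a<\alpha/2$, we have $\nu:=L^3\sqrt{s/n}\le p^{-c}\tau s$. By (9), the criterion is at most $\nu$ at $S$. Hence the block of $\Omega$ indexed by $S\setminus A$ has norm at most $2\nu$, and (6) gives
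$$\sum_{l\notin A}\Omega_{kl}^2\le2\nu\Omega_{kk}=o(\tau^2s).$$
Lemma 2 applies with $w=\mathbb 1_A$ and $s'=p'=s$. Steps 2 and 3 then give $\hat S=S$ w.o.p., which proves both claims.

(b) Under the prior, fix a block. Reveal $F$, the chosen cells of all other blocks, and every $|\xi_i|$. Any two of the $g$ remaining candidates $\gamma,\gamma'$ satisfy $\|\gamma-\gamma'\|^2=2\tau$.

Let $X_i$ be the covariate matrix of cluster $i$. Put $o=X_i\beta$, $u=|\xi_i|X_i\gamma$ and $u'=|\xi_i|X_i\gamma'$. Under $\gamma$, the conditional density of $y_i$ relative to its law at $\eta=0$ is
$$Q(u)=\tfrac12\prod_j\lambda_{ij}(o_j+u_j)+\tfrac12\prod_j\lambda_{ij}(o_j-u_j).$$
This function is even, so $\nabla Q(0)=0$. The vectors $o,u,u'$ lie in the unit ball w.o.p. There, $\|\nabla^2Q\|$ and $1/Q$ are at most $Ce^{C\|e_i\|}$, and so
$$\{\sqrt{Q(u)}-\sqrt{Q(u')}\}^2\le Ce^{C\|e_i\|}\|u-u'\|^2(\|u\|+\|u'\|)^2 .$$
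The reference law has all exponential moments. The squared Hellinger distance between the two candidates, over all $n$ clusters, is therefore at most $Cns\tau^2+o(1)$. This tends to zero when $a>\alpha/2$.

No rule can thus identify the chosen cell with probability above $1/g+o(1)$. If $\varrho_1,\dots,\varrho_g$ are its posterior probabilities, the Bayes squared error in the block is
$$1-{\rm E}\sum_j\varrho_j^2\ge1-{\rm E}\max_j\varrho_j\ge1-1/g-o(1).$$
Summing over the $s$ blocks completes the proof. ∎

### S3 Proof of Theorem 2

For a polynomial $G=\sum_{\mathbf d}c_{\mathbf d}U^{\mathbf d}$ in multi-index notation, put $\|G\|_*^2=\sum_{\mathbf d}\mathbf d!\,c_{\mathbf d}^2$.

**Lemma 3** (Schramm and Wein (2022), Theorem 2.2 and Fact 1.1). *Let $x$ be a bounded random variable and $\Xi$ a random array with all moments finite. Let $Y=\Xi+\sqrt\delta\,\mathcal Z$, where $\mathcal Z$ has independent standard normal entries and is independent of $(x,\Xi)$. Let $G_d$ be the degree-$d$ part of the formal power series $G(U)={\rm E}(xe^{\langle U,\Xi\rangle})/{\rm E}(e^{\langle U,\Xi\rangle})$. Then every polynomial $f$ of degree at most $D$ satisfies*
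$${\rm E}\{f(Y)-x\}^2\ge{\rm E}x^2-\sum_{d=0}^D\delta^{-d}\|G_d\|_*^2 .$$

This is their statement after rescaling, with their cumulant recursion written as a generating function. They take $x$ to be a function of $\Xi$. The general case follows because replacing $x$ by ${\rm E}(x\mid\Xi)$ changes neither $G$ nor ${\rm E}\{xf(Y)\}$.

We bound the Bayes risk under the prior of Section S1. Fix $\delta\in(0,1/4)$, to be chosen small in Step 2. The event
$$\mathcal E=\Big\{\max_i|\xi_i|\le L,\quad \max_{i,j}|e_{ij}|\le L,\quad \sum_{i,j}e_{ij}^2\le(1+\delta)Nv\Big\}$$
is independent of $\Psi$ and has probability tending to one. The loss is non-negative, so we may condition on $\mathcal E$ throughout. Then $\rho_i\le p^{-c}$, and given $y$ the $\xi_i$ are independent and symmetric.

**Step 1: an additive Gaussian model with the same moments.** Given $(y,\xi,\Psi)$, the $x_{ij}$ are independent. A Gaussian change of measure shows that their moment generating functions are
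$$u\mapsto e^{\|u\|^2/2}R_{ij}(u^T\theta_i),\qquad R_{ij}(z)=\frac{{\rm E}_Z\lambda_{ij}(z+\rho_iZ)}{{\rm E}_Z\lambda_{ij}(\rho_iZ)}.$$
Let $r_{ij,d}$ be the Taylor coefficients of $R_{ij}$ at zero.

In each of the three families, $e^{-B(\eta)}$ is analytic on $|{\rm Im}\,\eta|\le1$ and bounded there by $Ce^{C|{\rm Re}\,\eta|}$. For Poisson and Bernoulli responses this follows from ${\rm Re}\,e^\eta\ge0$. Cauchy's estimate on circles of radius $1/L$ gives $|\lambda_{ij}^{(d)}(\eta)|\le Cd!\,L^de^{2L|\eta|}$ for real $\eta$. The denominator of $R_{ij}$ is at least $1/2$ by Jensen's inequality. Using also $\lambda_{ij}'=(e_{ij}-B')\lambda_{ij}$, we obtain
$$r_{ij,0}=1,\qquad r_{ij,1}=e_{ij}+O(\rho_i),\qquad|r_{ij,d}|\le(CL)^d.\tag{10}$$

Define a linear functional on univariate polynomials by
$$\mathcal L(P)=\sum_{d\ge0}r_{ij,d}\,(\rho_i/\sqrt\delta)^d\,{\rm E}P^{(d)}(Z).$$
Its formal moment generating function is $e^{z^2/2}R_{ij}(\rho_iz/\sqrt\delta)$. If $\deg P\le D$, the Hermite expansion gives ${\rm E}P'(Z)^2\le D\,{\rm E}P(Z)^2$. By Leibniz's rule, $|{\rm E}(P^2)^{(d)}(Z)|\le(2\sqrt D)^d\,{\rm E}P(Z)^2$. Hence
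$$\mathcal L(P^2)\ge{\rm E}P(Z)^2\Big\{1-\sum_{d\ge1}\big(CL\rho_i\sqrt{D/\delta}\big)^d\Big\}>0$$
for $P\ne0$, provided that $D\le p^c$ with $c$ small.

Gaussian quadrature with $D+1$ nodes now gives a finitely supported probability law that agrees with $\mathcal L$ up to degree $2D$. Its nodes and weights depend measurably on the moments. Quadrature is a familiar device for matching moments in lower bounds; see, for example, Diakonikolas et al. (2017).

Draw $u_{ij}$ from this law. Let $J_{ij}$ be $\sqrt\delta$ times the sum of $u_{ij}\theta_i/\rho_i$ and a standard normal vector orthogonal to $\theta_i$, with all draws independent. Stack these rows into $J$, and put $X'=J+\sqrt{1-\delta}\,\mathcal Z$, where $\mathcal Z$ is an independent standard normal matrix.

Up to degree $2D$, the moment generating function of $J_{ij}$ is $e^{\delta\|u\|^2/2}R_{ij}(u^T\theta_i)$. So $X'$ and $X$ have the same conditional moments up to that degree. Every $f\in\mathcal F_D$ has the same squared error on $X'$ as on $X$.

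**Step 2: revealing the first-order information.** Let $\psi\in\mathbb R^N$ have entries $\psi_{ij}={\rm E}(r_{ij,1}\mid y)$. By (10), $\|\psi\|^2\le(1+2\delta)Nv$. With independent standard normal matrices $\mathcal Z_1,\mathcal Z_2$, write $X'=Y_1+Y_2$, where
$$Y_1=\psi\beta^T+\sqrt{1-2\delta}\,\mathcal Z_1,\qquad Y_2=\Xi+\sqrt\delta\,\mathcal Z_2,\qquad\Xi=J-\psi\beta^T.$$
Condition on $(y,Y_1)$. Then $f$ is a polynomial of degree at most $D$ in $Y_2$, and the law of $Y_2$ given $(y,\Psi)$ is unchanged. All choices in the prior remain independent, and the choices of cells remain uniform.

Let $\pi_k=P(k\in F\mid y,Y_1)$. These probabilities sum to one in each cell, and $P(k\in S\mid y,Y_1)=\pi_k/g$. Put
$$\chi=\sum_k(\pi_k/g)^2\le s/g,\qquad r'=r(1+2\delta)/(1-2\delta).$$
We claim that
$${\rm E}(\chi\mid y)\le p^{2\alpha-\kappa(r')+o(1)}.\tag{11}$$
For $r'\ge1-\varphi$ this follows from $\chi\le s/g$.

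Suppose $r'<1-\varphi$, and consider one cell, with chosen covariate $k^*$. Put $\sigma^2=\beta_*^2\|\psi\|^2/(1-2\delta)\le2r'\log p$. Within the cell, $\pi_k$ is proportional to $\Lambda_k=\exp(\sigma Z_k-\sigma^2/2)$. Here the $Z_k$ are independent unit-variance normal variables, with mean $\sigma$ at $k^*$ and mean zero elsewhere.

For $k\neq k^*$, the variables $\Lambda_k\mathbb 1\{Z_k\le\sigma\}$ have mean $1/2$ and are bounded by $p^{r'}$. Since $h=p^{1-\varphi+o(1)}$, Chernoff's bound gives $\sum_{k\ne k^*}\Lambda_k\ge h/5$ except with probability $\exp(-p^c)$. For any $u\in[0,1]$, therefore,
$${\rm E}\sum_{k\in{\rm cell}}\pi_k^2={\rm E}\pi_{k^*}\le{\rm E}(5\Lambda_{k^*}/h)^u+e^{-p^c}\le p^{-u(1-\varphi)+u(u+1)r'+o(1)}.$$
The minimum of this exponent over $u$ is $\varphi-\kappa(r')$. There are $sg$ cells, so (11) follows.

Since $a>a^*$ and $\kappa$ is continuous, we can fix $\delta$ so that $2a>\max\{0,2\alpha-\kappa(r')\}$. Put $\bar\chi=\max(1,\chi)$. By Markov's inequality and (3), with probability tending to one,
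$$\varepsilon:=\max\{n\tau^2\bar\chi,\ \tau\bar\chi,\ q\beta_*^2\}\le p^{-c}.\tag{12}$$
For the rest of the proof, fix $(y,Y_1)$ satisfying (12). All expectations are conditional on it.

**Step 3: the remaining generating function.** Let $U$ be an $N\times p$ array of formal variables, with blocks of rows $U_i$ indexed by cluster. Up to degree $2D$,
$${\rm E}(e^{\langle U,\Xi\rangle}\mid\Psi)=\exp\{\delta\|U\|_F^2/2+K\},\qquad K=\sum_iK_i(U_i\beta,U_i\gamma),$$
where, for $u,u'\in\mathbb R^m$,
$$K_i(u,u')=\log{\rm E}_{\xi_i}\prod_jR_{ij}(u_j+\xi_iu_j')-\sum_j\psi_{ij}u_j.$$
The function $R_{ij}$ depends on $\xi_i$ only through $\xi_i^2$, so $K_i$ is even in $u'$. By the choice of $\psi$, it has no terms of degree below two.

Put $z=CL^2\sum_j(u_j+u_j')$. By (10), the series inside the logarithm is dominated coefficientwise by $1/(1-z)$. Since $\log(1+z)$ is dominated by $z/(1-z)$, the series $K_i$ is dominated by $\sum_{d\ge2}(2z)^d$.

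We now expand $U_i\beta$ and $U_i\gamma$ over covariates. A *site* is a covariate $k$ in one of the blocks, together with a type:

| Type | Indicator | Mean | Size |
|---|---|---|---|
| fixed | $\mathbb 1_{\{k\in F\}}$ | $\pi_k$ | $\beta_*^2$ |
| random | $\mathbb 1_{\{k\in S\}}$ | $\pi_k/g$ | $\tau$ |

An *edge* $E$ is a sequence of $|E|\ge2$ sites, an even number of which are random. Let $I_E$ be the product of their indicators, and let ${\rm wt}(E)$ be $n$ times the product of their sizes. If $k_1,\dots,k_{|E|}$ are the covariates of $E$, then
$$K=\sum_EI_EK_E,\qquad K_E=\sum_{i=1}^n\ \sum_{j_1,\dots,j_{|E|}}c_{E,i,\mathbf j}\prod_{l=1}^{|E|}U_{(i,j_l),k_l}.$$
The coefficients do not depend on $\Psi$, and the domination above gives
$$\sum_{i,\mathbf j}c_{E,i,\mathbf j}^2\le(CL^4)^{|E|}\,{\rm wt}(E).\tag{13}$$

**Step 4: bounding the cumulants.** Fix a covariate $k_0$ in one of the blocks. Let $x=\mathbb 1_{\{k_0\in S\}}$, and call the random site at $k_0$ the *root*. Up to degree $D$, the series in Lemma 3 is
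$$G=\frac{{\rm E}(xe^K)}{{\rm E}(e^K)}=\sum_{b\ge0}\frac1{b!}\sum_{E_1,\dots,E_b}{\rm cum}(x,I_{E_1},\dots,I_{E_b})\prod_{j=1}^bK_{E_j},\tag{14}$$
where ${\rm cum}$ denotes the joint cumulant. Thus $G_0=\pi_{k_0}/g$ and $G_1=0$. Consider lists of edges with total length $d\ge2$.

Call two sites *linked* if they lie in the same cell, or if both are random and lie in the same block. Two collections of sites with no link between them depend on disjoint sets of independent choices. The cumulant in (14) therefore vanishes unless links connect the root and the $b$ edges.

A product of site indicators has expectation either zero or the product of $\pi_k$ over its distinct covariates, times $1/g$ for each distinct covariate with a random site. The moment–cumulant formula then gives
$$|{\rm cum}(x,I_{E_1},\dots,I_{E_b})|\le(b+1)^{2(b+1)}\,\Pi,\qquad\Pi=g^{-|\mathcal V_r|}\prod_{k\in\mathcal V}\pi_k.$$
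Here $\mathcal V$ is the set of covariates in the root and the edges, and $\mathcal V_r\subset\mathcal V$ contains those with a random site.

Terms of (14) with different multisets of covariates share no monomial, so they are orthogonal for $\|\cdot\|_*$. At most $4^dd!$ lists have the same multiset. By the Cauchy–Schwarz inequality, $\|\prod_jK_{E_j}\|_*^2$ is at most $d!$ times the product of the sums in (13). Hence
$$\|G_d\|_*^2\le(dL)^{Cd}\sum_{\text{connected lists}}\Pi^2\prod_{j=1}^b{\rm wt}(E_j).\tag{15}$$

The edges of a connected list can be ordered so that each has a site linked to the root or to a site of an earlier edge. Designate one such site in each edge as *tied*, and call the others *free*. There are at most $(Cd)^{Cd}$ ways to specify the edge lengths, the types, the ordering, the tied sites and their earlier partners. Fix one specification.

List the sites in this order, with the root first and the tied site first within each edge. Charge a site its squared mean if its covariate is new, and charge it one otherwise. The product of the charges is at least $\Pi^2$, and the root is charged $(\pi_{k_0}/g)^2$.

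Given the earlier sites, the sum of a site's charge over its possible covariates is at most:

- $d+2$ for a tied site, because $\sum_{\rm cell}\pi_k^2\le1$ and $\sum_{\rm block}(\pi_k/g)^2\le1$;
- $d+\chi$ for a free random site;
- $d+q$ for a free fixed site.

Apart from a factor $(d+2)^{|E|}$, an edge thus contributes $n$ times the size of its tied site, times $\tau\bar\chi$ for each free random site and $q\beta_*^2$ for each free fixed site.

If the tied site is fixed, then $n\beta_*^2\le C\log p$ and the contribution is at most $C\varepsilon^{|E|-1}\log p$. If it is random, parity supplies a free random site in the same edge. The pair contributes $n\tau^2\bar\chi\le\varepsilon$, so the edge contributes at most $\varepsilon^{|E|-1}$. Since $\sum_j(|E_j|-1)\ge d/2$, (15) becomes
$$\|G_d\|_*^2\le(\pi_{k_0}/g)^2\,\big\{(dL)^C\varepsilon^{1/2}\big\}^d.$$

By (12), if $D\le p^c$ with $c$ small enough, then $\sum_{d\le D}\delta^{-d}\|G_d\|_*^2\le2(\pi_{k_0}/g)^2$. Apply Lemma 3 and sum over $k_0$. The conditional squared error is at least
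$$\sum_k\{\pi_k/g-2(\pi_k/g)^2\}=s-2\chi\ge s(1-2/g).$$
Since $g\to\infty$, and $\mathcal E$ and (12) hold with probability tending to one, the theorem follows. ∎

### S4 Proof of Theorem 3

(a) If $a<0$, then (9) with $|J|=1$ gives $|M^{(1)}_{kk}-\Omega_{kk}|\le p^{-c}\tau$. By (6), the conclusion of Lemma 2 holds for the diagonal statistics.

Otherwise $a\ge0$ and $\epsilon:=\alpha-\kappa/2-a>0$. Gaussian tail estimates give $\varpi=p^{-(\sqrt t-\sqrt r)^2+o(1)}$. Substituting the three values of $t$ shows that
$$p^{1-t}+q\varpi=\varpi^2p^{\kappa+o(1)}.\tag{16}$$
Put $p'=\varpi^2p^{\kappa+\epsilon}$. Then $s'\le q\varpi\le p'$ and
$$\sqrt{p'/n}\big/(\tau s')=p^{-\epsilon/2+o(1)}.$$
Since $\tau\le n^{-1/2}$, these relations also give $s'\ge p^c$.

Changing $z_0$ by $O(1/\log p)$ changes the relevant Gaussian tail probabilities by a factor $1+o(1)$. Lemma 1, (16) and Chernoff's bound for the independent $Z_k$ therefore give $|A|\le p'$ and $|A\cap S|\le2s'$ w.o.p., where $A=\{k:|W_k|>z_0\}$. Using (6) and $\Omega_{kl}^2\le C\tau^2$, they also give w.o.p.
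$$\sum_l\Omega_{kl}^2\,\mathbb 1\{|W_l|\ge z_0+1/\log p\}\ge c\tau^2s'\qquad\text{for all }k\in S.\tag{17}$$
Lemma 2 now shows that $\hat S=S$ w.o.p.

(b) We replace the two thresholds by polynomials, using the amplification device of Diakonikolas et al. (2010). Put $\epsilon_p=\exp(-\log^2p)$. For $0\le z<z+\Delta\le K$, there is a polynomial of degree $O\{(K/\Delta)\log^2p\}$ that maps $[-K,K]$ into $[0,1]$, is at most $\epsilon_p$ for $|u|\le z$, and is at least $1-\epsilon_p$ for $z+\Delta\le|u|\le K$.

To construct it, take the piecewise linear function with values $1/5$ and $4/5$ on these two regions. Approximate it within $1/10$ by Jackson's theorem. Then compose with $u\mapsto P\{{\rm Bin}(d,u)>d/2\}$ for $d=\lceil C\log^2p\rceil$, and apply Hoeffding's inequality.

Let $P_1$ be this polynomial for $(z,\Delta,K)=(z_0,1/\log p,\sqrt L)$, and let $P_2$ be the one for $(1/\log p,1/\log p,\log p)$. Use $w_k=P_1(W_k)$ in (2), and set $f_k=P_2(T_k)$. When $a<0$, only $P_2$ is needed. Since $W$ is linear in $X$, the $M^{(u)}$ are quadratic and $\ell$ is fixed, $f$ has degree at most $D=C\log^{17}p$.

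We have $\max_k|W_k|\le\sqrt L$ and $\max_{k,l}|M^{(u)}_{kl}|\le1$ w.o.p. On this event, setting the weights outside $A$ to zero changes each $T_k$ by at most $p^C\epsilon_p$. By (17), Lemma 2 applies to the resulting weights. Hence $\max_k|f_k-\mathbb 1_{\{k\in S\}}|\le\epsilon_p$ w.o.p.

It remains to control the exceptional event. A polynomial of degree $d$ bounded by one on $[-K,K]$ is bounded everywhere by $(1+2|u|/K)^d$. Thus $|f_k|\le\{p(1+\|X\|_F)\}^{CD}$, and ${\rm E}f_k^4\le\exp(C\log^{18}p)$. The exceptional event has probability at most $\exp(-c\log^{20}p)$. By the Cauchy–Schwarz inequality, its contribution to $R(f)$ tends to zero. ∎
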